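# Extended Formulations for Group-Constrained Flows and Strictly Modular Integer Hulls with Generic Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the integer flows satisfying one parity constraint can have extension complexity exponential in the number of vertices. We show that such behavior requires a special right-hand side, for flows and for all strictly $\Delta$-modular systems. For a fixed strictly $\Delta$-modular matrix with $m$ rows, and all integer right-hand sides outside a set of density zero, the integer hull has an extended formulation of size $O(\Delta^2m)$. No assumption on the row matroid is needed. Size polynomial in $\Delta$ and $m$ suffices whenever the system is nondegenerate and every positive slack at a vertex is at least $2\Delta^2$. For $\Delta=2$, nondegeneracy alone gives size $O(m^4)$. The proofs combine Gomory's corner inequalities with linear-size systems of triangle inequalities for regular matroids.

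## 1. Introduction

Bhardwaj [4] gave small extended formulations for group-constrained flows with few terminals or few sources and, improving on Paat, Walsh, and Xu [17], for integer hulls of strictly $\Delta$-modular cographic cones. These restrictions are backed by exponential lower bounds for flows with many terminals [10] and for bimodular cones [5]. A typical balance vector, however, makes every vertex a terminal and about half of the vertices sources. We ask whether the lower bounds describe typical right-hand sides or exceptional ones.

They describe exceptional ones. For a fixed group, almost every balance vector admits a formulation of size linear in the number of arcs, which is below the bound in [4] even for circulations. The cographic hypothesis also becomes unnecessary.

Let $A\in\mathbb Z^{m\times n}$ have rank $n\ge1$. Put $P(A,b)=\{x:Ax\le b\}$, and let $P_I(A,b)$ be the convex hull of its integer points. We call $A$ *strictly $\Delta$-modular* if its $n\times n$ minors lie in $\{0,\pm\Delta\}$. The extension complexity $\operatorname{xc}$ counts inequalities only.

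The system $Ax\le b$ is *nondegenerate* if exactly $n$ inequalities are tight at each vertex. It has *margin* $\mu\ge1$ if, in addition, the other inequalities have slack at least $\mu$ there.

**Theorem 1.** *Let $A\in\mathbb Z^{m\times n}$ be strictly $\Delta$-modular of rank $n$, and let $b\in\mathbb Z^m$.*

*(i) If $Ax\le b$ has margin $9\Delta^2m^2$, then $\operatorname{xc}(P_I(A,b))=O(\Delta^2m)$.*

*(ii) If $Ax\le b$ has margin $2\Delta^2$, then $\operatorname{xc}(P_I(A,b))\le(\Delta m)^{O(1)}$.*

*(iii) If $\Delta=2$ and $Ax\le b$ is nondegenerate, then $\operatorname{xc}(P_I(A,b))=O(m^4)$.*

All implied constants in this paper are absolute.

**Corollary 2.** *Let $A$ be as in Theorem 1, and choose $b$ uniformly from $\{-L,\dots,L\}^m$. With probability at least $1-9\Delta^2m^22^m/L$,*
$$\operatorname{xc}(P_I(A,b))=O(\Delta^2m).$$

The hull is nonempty whenever $b\ge0$, so the exceptions also have density zero among the feasible right-hand sides. The linear dependence on $m$ is optimal, a power of $\Delta$ is unavoidable, and nondegeneracy cannot be dropped from (iii); see Section 6.3.

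We obtain Theorem 1 from a statement about group constraints. Let $R\in\mathbb Z^{r\times m}$ have rank $r$, let $\Gamma$ be an abelian group of order $q$, and fix $\gamma_1,\dots,\gamma_m,g\in\Gamma$ and $d\in\mathbb Z^r$. Define
$$P=\{y\in\mathbb R^m_{\ge0}:Ry=d\},\qquad Q=\operatorname{conv}\Big\{y\in P\cap\mathbb Z^m:\sum_iy_i\gamma_i=g\Big\}.\tag{1}$$
Here $P$ has *margin* $\mu\ge1$ if each of its vertices has $r$ coordinates that are at least $\mu$.

**Theorem 3.** *Suppose $R$ is totally unimodular.*

*(i) If $P$ has margin $9q^2m^2$, then $\operatorname{xc}(Q)=O(q^2m)$.*

*(ii) If $P$ has margin $2q^2$, then $\operatorname{xc}(Q)\le(qm)^{O(1)}$.*

*(iii) If $q=2$ and $P$ has margin $1$, then $\operatorname{xc}(Q)=O(m^4)$.*

When $R$ is the incidence matrix of a connected digraph $(V,E)$ with one row deleted, $Q$ is the flow hull $Q_{d,g}$ of [4]. Each basic coordinate equals $\pm d(U)$ for a cut, where $d(U)=\sum_{v\in U}d_v$. Thus $P$ has margin $\mu$ if $|d(U)|\ge\mu$ for every nonempty proper subset $U$ of $V$. Table 1 lists the resulting bounds.

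| Balances | Extension complexity | Reference |
|---|---|---|
| $d=0$ | at most $q\lvert V\rvert\lvert E\rvert$ | [4] |
| $t$ terminals | $2^{O(t)}q^2(\lvert V\rvert\lvert E\rvert+\log(1+\lVert d\rVert_\infty))$ | [4] |
| $d\in\{\pm1\}^V$, $q=2$ | can be $2^{\Omega(\lvert V\rvert)}$ | [10] |
| all $d(U)\ne0$, $q=2$ | $O(\lvert E\rvert^4)$ | Theorem 3(iii) |
| all $\lvert d(U)\rvert\ge2q^2$ | $(q\lvert E\rvert)^{O(1)}$ | Theorem 3(ii) |
| all $\lvert d(U)\rvert\ge9q^2\lvert E\rvert^2$ | $O(q^2\lvert E\rvert)$ | Theorem 3(i) |

TABLE 1. Flow hulls on a connected digraph. The last three rows allow any number of sources and sinks.

The method also handles exact-weight equations, for which the matrix need not be strictly modular.

**Theorem 4.** *Let $M$ consist of a totally unimodular matrix with $m$ columns and $k\ge1$ further integer rows. Suppose $M$ has full row rank and its maximal minors are at most $\Delta$ in absolute value. If $d$ is integral and $\{y\ge0:My=d\}$ has margin $9\Delta^{2k}m^2$, then the integer hull of this polyhedron has extension complexity $O(\Delta^{2k+1}m)$. For fixed $M$, the margin condition fails only on a set of $d$ of density zero.*

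Under these margin assumptions, $Q$ is cut out of $P$ by corner polyhedra, one for each vertex of $P$. Each corner has a small formulation, but there may be exponentially many corners. All their inequalities come from subadditive functions on the single large group $(\mathbb Z/q\mathbb Z)^r\times\Gamma$. We retain only a few subadditivity constraints and show that they still imply these inequalities at each vertex $y$ of $Q$. The derivation has a loss, which is charged to a basis on which $y$ is large.

The following theorem bounds that loss for all bases at once. A *triple* consists of three vectors in $\mathbb Z^r$ with sum zero. For a set $\mathcal T$ of triples, a *$\mathcal T$-gauge* is a function $\|\cdot\|:\mathbb Z^r\to\mathbb R_{\ge0}$ such that $\|0\|=0$, $\|-w\|=\|w\|$, and, in every triple of $\mathcal T$, each of the three values is at most the sum of the other two. No other triangle inequality is assumed.

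**Theorem 5.** *Let $R\in\mathbb Z^{r\times m}$ be totally unimodular of rank $r$, with columns $R_1,\dots,R_m$. There are sets $\mathcal T_0,\mathcal T_1,\dots,\mathcal T_m$ of $O(m)$ triples each such that, for every column basis $N$ and every $t\in[m]$,*
$$\|R_t\|\le4r\sum_{i\in N}\|R_i\|\quad\text{for every }\mathcal T_0\text{-gauge},\tag{2}$$
$$\|R_t\|\le\sum_{i\in N}\|R_i\|\quad\text{for every }\mathcal T_t\text{-gauge}.\tag{3}$$

The study of typical right-hand sides goes back to Gomory [7, 8], to whom the corner relaxation, its asymptotic exactness, and its subadditive inequalities are due. Paat, Schlöter, and Weismantel [16] show that, for almost all right-hand sides, integer programs with bounded minors can be solved with few integer variables. These results use one optimal basis at a time, whereas an extended formulation must serve every objective. Köppe, Louveaux, Weismantel, and Wolsey [12] give extended formulations of a single corner polyhedron.

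Eisenbrand and Rothvoss [6] describe the dependence of the whole integer hull on $b$, without a size bound polynomial in the dimension. Nägele, Nöbel, and Zenklusen [14] exhibit complicated facets for the hard example of [10]. The nondegenerate matrices of Artmann et al. [3] have no vanishing maximal minor, which is a different condition from ours.

Theorem 5 rests on Seymour's decomposition [19]. Aprile and Fiorini [2] and Aprile [1] use that decomposition to formulate independence polytopes of regular matroids. As they do, we track the trace of a span on a shared triangle and use cographic pieces in which shared triangles are vertex stars. Our additional ingredient is to charge a triangle half its perimeter, which prevents any loss from compounding over 3-sums.

The passage from a dual system to a formulation follows Martin [13], and the use of communication protocols follows Yannakakis [21]. Theorem 3(ii) uses the Karchmer–Wigderson game [11]. Its strategy of absorbing a small error in a large slack was suggested by work of Hrubeš [9].

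**1.1. Notation and organization.** We write $\mathbf e_j$ for a unit vector and $\langle Z\rangle$ for the linear span of $Z$. A *basis* of a matrix of full row rank is the index set of a column basis. A function $\pi$ on an abelian group is *subadditive* if it is nonnegative, $\pi(0)=0$, and $\pi(x+x')\le\pi(x)+\pi(x')$.

In an abelian group of order $q$, any finite sequence has a subsequence of at most $q-1$ terms with the same sum: repeatedly delete the terms between two equal partial sums. We call this *shortening*. Empty hulls need no inequalities, so we assume throughout that the hulls are nonempty. For matroids and total unimodularity we refer to [15, 18].

Section 2 reduces the problem to certifying corner inequalities. Section 3 proves Theorem 5. Sections 4 and 5 prove Theorem 3, and Section 6 derives the remaining results. Section 7 lists open questions.

## 2. Corner inequalities

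**2.1. The hull under a margin assumption.** In this section, replace $R$ in (1) by any matrix $M\in\mathbb Z^{s\times m}$ of rank $s$ whose maximal minors are at most $D$ in absolute value. Then $Q$ is a pointed polyhedron with the same recession cone as $P$ [18, Section 16.2]. In $\mathbb Z^s\times\Gamma$, put
$$h_i=(M_i,\gamma_i),\qquad h^*=(d,g).$$

For a basis $N$, let $G_N$ be the quotient of $\mathbb Z^s\times\Gamma$ by the subgroup generated by the $h_i$ with $i\in N$. Its order is $q|\det M_N|$. A *corner function* is the pullback to $\mathbb Z^s\times\Gamma$ of a subadditive function on some $G_N$. Let $\mathcal C$ be the set of corner functions, with one such basis fixed for each. Write
$$\sigma(\pi,y)=\sum_i\pi(h_i)y_i-\pi(h^*).\tag{4}$$
We need the following form of Gomory's asymptotic theorem.

**Lemma 6.** *Suppose $P$ has margin $\mu\ge qD-1$. Then*
$$Q=\{y\in P:\sigma(\pi,y)\ge0\text{ for all }\pi\in\mathcal C\}.$$
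*Every vertex $y$ of $Q$ satisfies $y_i\ge\mu-qD+1$ for all $i$ in some basis.*

*Proof.* The inequalities are valid for $Q$ by subadditivity. Let $c$ be an objective bounded below on $Q$, and hence on $P$. Take an optimal basis $N$ for $P$, with vertex $v$ and reduced costs $\bar c\ge0$. Thus $\bar c_N=0$, and $c^\top y=c^\top v+\bar c^\top y$ on $P$. For $x\in G_N$, define
$$f(x)=\min\Big\{\bar c^\top u:u\in\mathbb Z^m_{\ge0},\ \sum_iu_ih_i=x\text{ in }G_N\Big\}\in[0,\infty].$$

Put $\delta=|\det M_N|$. The value $\theta=f(h^*)$ is finite. By shortening, it is attained by a vector $u$ with $u_N=0$ and $\sum_iu_i\le q\delta-1$. There is an integer vector $y^*$ that agrees with $u$ outside $N$ and satisfies $\sum_iy_i^*h_i=h^*$.

We have $y_N^*=v_N-M_N^{-1}Mu$, and Cramer's rule bounds the entries of $M_N^{-1}M$ by $D/\delta$ in absolute value. Hence
$$y_i^*\ge\mu-(q\delta-1)D/\delta\ge\mu-qD+1\ge0\qquad(i\in N).$$
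So $y^*\in Q$ and $\bar c^\top y^*=\theta$.

The function $\pi=\min(f,\theta)$ is a corner function with $\pi(h_i)\le\bar c_i$ and $\pi(h^*)=\theta$. Every $y\in P$ with $\sigma(\pi,y)\ge0$ therefore has $c^\top y\ge c^\top y^*$. Since $c$ was arbitrary, the first assertion follows by separation. Moreover, $y^*$ minimizes $c$ over $Q$. Choosing $c$ to expose a given vertex proves the second assertion. $\square$

**2.2. From dual systems to formulations.** A *system* $\Sigma$ is a finite set of homogeneous linear inequalities in the values of an unknown function $\pi$ on a finite quotient of $\mathbb Z^s\times\Gamma$. A corner function *satisfies* $\Sigma$ if it descends to that quotient and is a solution. The system *proves* $y$ if every real solution $\pi$ has $\sigma(\pi,y)\ge0$.

**Lemma 7.** *Assume the hypothesis of Lemma 6. Partition $\mathcal C\times\operatorname{vert}(Q)$ into finitely many rectangles $\mathcal C_\alpha\times Y_\alpha$. Suppose each rectangle has a system $\Sigma_\alpha$ that is satisfied by all of $\mathcal C_\alpha$ and proves all of $Y_\alpha$. Then*
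$$\operatorname{xc}(Q)\le2m+\sum_\alpha|\Sigma_\alpha|.$$

*Proof.* Write $\Sigma_\alpha$ as $B_\alpha\pi\ge0$. For $y\in Y_\alpha$, Farkas' lemma gives $z_{\alpha,y}\ge0$ with $\sigma(\pi,y)=z_{\alpha,y}^\top B_\alpha\pi$ identically in $\pi$.

Consider variables $y\in P$, $x\in\mathbb R^m_{\ge0}$, and $z_\alpha\ge0$, subject to
$$\sigma(\pi,y-x)=\sum_{\alpha:\,\pi\in\mathcal C_\alpha}z_\alpha^\top B_\alpha\pi\qquad(\pi\in\mathcal C).\tag{5}$$
Finitely many of these affine equations imply the others. Every solution has $\sigma(\pi,y)\ge\sigma(\pi,y-x)\ge0$ for all $\pi\in\mathcal C$, so $y\in Q$.

Conversely, a vertex $y$ of $Q$ lifts by taking $x=0$, $z_\alpha=z_{\alpha,y}$ if $y\in Y_\alpha$, and $z_\alpha=0$ otherwise. Convex combinations of vertices then lift as well. A recession direction of $Q$ can be added to both $y$ and $x$ without affecting (5). $\square$

## 3. Triangle inequalities for regular matroids

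**3.1. Splitting a configuration.** A *configuration* is a finite set $E$ of nonzero rational vectors, taken up to sign, all of whose bases generate the same lattice. Equivalently, the coordinates of $E$ in one of its bases form a totally unimodular matrix.

We use some standard facts [15]. The matroid of $E$ is simple and regular, can be computed modulo two, and determines $E$ up to a linear isomorphism. Each circuit has a dependency with coefficients $\pm1$. Subsets of $E$ are configurations. An element of $E$ spanned by $Z\subseteq E$ is an integer combination of $Z$.

A *cell* is a singleton or a *triangle*, that is, a three-element circuit. Since the matroid is simple and binary, cells are flats.

**Lemma 8.** *Let $E_1,E_2$ be configurations such that $S=E_1\cap E_2$ is empty or a cell and $\langle E_1\rangle\cap\langle E_2\rangle=\langle S\rangle$. For $Z_i\subseteq E_i$, put $S'=S\cap\langle Z_2\rangle$. Then*
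$$\langle Z_1\cup Z_2\rangle\cap\langle E_1\rangle=\langle Z_1\cup S'\rangle.$$
*If $E_1\cup Z_2$ spans $E_2$, then so does $S\cup Z_2$. Moreover, $E_1\cup E_2$ is a configuration.*

*Proof.* We claim that $\langle Z_2\rangle\cap\langle S\rangle=\langle S'\rangle$. This is clear unless $S$ is a triangle and the intersection is a line. In that case $S$ has rank one modulo $\langle Z_2\rangle$. Three equal nonzero vectors over $\mathbb F_2$ cannot sum to zero, so one element of $S$ lies in $\langle Z_2\rangle$, as claimed. The first two assertions now follow from the modular law for subspaces.

Suppose $Z_1\cup Z_2$ spans $E_1\cup E_2$. The lattice it generates contains $S'$. It then contains $E_1$, which is spanned by $Z_1\cup S'$, and finally $E_2$, which is spanned by $S\cup Z_2$. This proves the last assertion. $\square$

A *split* of $E$ is a pair $(E_1,E_2)$ as in Lemma 8, contained in the lattice generated by $E$, such that $E_1\cup E_2=E\cup S$ and both parts have smaller rank than $E$.

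Every cell of $E$ lies in one part of a split. Indeed, suppose two elements of a triangle lie in $E_1$ and the third lies in $E_2$. The third then lies in $E_2\cap\langle S\rangle=S\subseteq E_1$.

Call $E$ *basic* if its matroid is graphic, is $R_{10}$, or is the bond matroid of a connected graph in which every three-edge bond is the star of a vertex of degree three.

**Lemma 9.** *Every configuration that is not basic has a split. Repeatedly splitting the nonbasic parts of a configuration $E$ of rank $r\ge1$ gives at most $2r$ basic pieces, of total size at most $13|E|$.*

*Proof.* First suppose $E$ is cographic and not basic, and represent it by a connected graph. Some three-edge bond $S$ has an edge, possibly a loop, inside each shore. Let $E_i$ consist of the edges meeting shore $i$. The linear relations on $E$ are generated by the vertex relations, and each of these is supported in $E_1$ or $E_2$. Hence $\langle E_1\rangle\cap\langle E_2\rangle=\langle S\rangle$. Both parts have rank at least three because $S$ is a flat. Their ranks sum to $r+2$, so they form a split.

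For any other nonbasic $E$, Seymour's theorem [19] expresses its matroid as a 1-, 2-, or 3-sum of two regular matroids. Their common set $S$ is, respectively, empty, a singleton, or a triangle. Each summand is spanned by its elements outside $S$, and these number at least $1$, $2$, or $4$, respectively. Since $E$ is simple, both summands have larger rank than $S$.

Take totally unimodular representations of the summands that agree on $S$ and whose spans meet in $\langle S\rangle$. After parallel vectors are merged, their union is a configuration by Lemma 8. Modulo two, the zero-sum sets of nonshared elements are the symmetric differences of cycles of the summands that agree on $S$. This is the definition of the sum. The nonshared vectors therefore represent the matroid of $E$, and we may identify them with $E$. They span the union and so generate its lattice. Thus we have a split.

We show by induction that the number $p$ of pieces is at most $\max(1,2r-4)$. Configurations of rank at most two are graphic, so splits occur only for $r\ge3$. If both parts have ranks $r_1,r_2\ge3$, then
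$$p\le2(r_1+r_2)-8\le2r-4.$$
Otherwise one part is basic, and $p\le1+\max(1,2r-6)\le2r-4$. Each split increases the total size by at most six, so the final total is at most $|E|+12r\le13|E|$. $\square$

**3.2. The inductive statement.** Extend a gauge to the empty set and to cells by $\|\emptyset\|=0$, $\|\{a\}\|=\|a\|$, and
$$\|\{a,b,c\}\|=\max\Big\{\|a\|,\ \|b\|,\ \|c\|,\ \tfrac12\big(\|a\|+\|b\|+\|c\|\big)\Big\}.$$
For a finite family $\mathcal Z$ of cells, with repetitions allowed, let $\|\mathcal Z\|$ be the sum of their values and let $\langle\mathcal Z\rangle$ be the span of their union. The intersection of a cell with a subspace is empty or a cell.

**Proposition 10.** *Let a configuration $E\subseteq\mathbb Z^r$ be split recursively into $p$ basic pieces of total size $s$. Let $T\subseteq E$ be empty or a cell. There is a set $\mathcal T$ of $O(s)$ triples such that, for every $\mathcal T$-gauge and every family $\mathcal Z$ of cells of $E$ with $\langle\mathcal Z\rangle+\langle T\rangle=\langle E\rangle$,*
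$$\|T\cap\langle\mathcal Z\rangle\|\le\|\mathcal Z\|,\tag{6}$$
$$\|e\|\le\max_{a\in T}\|a\|+2p\|\mathcal Z\|\qquad(e\in E).\tag{7}$$
*A maximum over the empty set is zero.*

**3.3. The basic pieces.**

**Lemma 11.** *Proposition 10 holds with $p=1$ if $E$ is graphic or represents $R_{10}$.*

*Proof.* The matroid $R_{10}$ has no triangles. For each circuit, write its dependency as $w_1+\dots+w_l=0$, with partial sums $s_j$, and include the triples $(s_{j-1},w_j,-s_j)$. These constantly many triples bound the value of each circuit element by the sum of the others. Since $|T|\le1$, both (6) and (7) follow.

In the graphic case, take a connected graph $G$ and vectors $\xi_v$ such that the edge $uv$ represents $\pm(\xi_v-\xi_u)$. Let $V_T$ be the set of ends of edges in $T$, or an arbitrary single vertex if $T=\emptyset$. For every $x\in V_T$ and every edge $uv$, include
$$(\xi_u-\xi_x,\ \xi_v-\xi_u,\ \xi_x-\xi_v).$$
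These are at most $3|E|$ triples. They bound $\|\xi_v-\xi_x\|$ by the length of any walk from $x\in V_T$ to $v$, where edge $e$ has length $\|e\|$.

Let $I$ be the bipartite incidence graph between the vertices of $G$ and the cells of $\mathcal Z$. Then $\xi_v-\xi_u\in\langle\mathcal Z\rangle$ exactly when $I$ contains a $u$–$v$ path. Such a path gives a walk in $G$ that uses one edge from each cell on the path, and so has length at most $\|\mathcal Z\|$. Hence $\|a\|\le\|\mathcal Z\|$ for all $a\in T\cap\langle\mathcal Z\rangle$.

Suppose $T$ is a triangle contained in $\langle\mathcal Z\rangle$. Take a minimal subtree of $I$ containing $V_T$, and consider the three paths between these vertices. A cell of degree two in the subtree lies on exactly two of the paths, which use the same edge of that cell. A cell of degree three contributes each of its three edges once. The three walks therefore have total length at most $2\|\mathcal Z\|$. This proves (6).

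For (7), let $e=uv$. The spanning assumption gives paths in $I$ from some $x\in V_T$ to $u$ and from some $x'\in V_T$ to $v$. If $x'\ne x$, then $xx'\in T$. Hence
$$\|\xi_u-\xi_x\|\le\|\mathcal Z\|,\qquad\|\xi_v-\xi_x\|\le\max_{a\in T}\|a\|+\|\mathcal Z\|.$$
The triple for $x$ and $uv$ gives (7). $\square$

**Lemma 12.** *Proposition 10 holds with $p=1$ for the remaining basic configurations.*

*Proof. Construction.* Let $G$ be a connected graph whose bond matroid is that of $E$, with every triangle of $E$ the star of a vertex of degree three. We may assume that $G$ has at least two vertices, since otherwise $E$ is graphic. All degrees are at least three because $E$ is simple.

Assign opposite vectors $\pm e$ to the two halves of each edge $e$, so that the half-edge vectors at every vertex sum to zero. Expand each vertex of degree greater than three into a tree of vertices of degree three. The assignment extends uniquely to the new edges, with integer vectors. Call the resulting graph $G'$.

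Linear functionals on $\langle E\rangle$ correspond to real circulations in $G'$. Consequently, a set $K\subseteq E$ spans $E$ exactly when $G'-K$ is a forest.

For each vertex, with half-edge vectors $w_1,w_2,w_3$, include the triple $(w_1,w_2,w_3)$ and all triples
$$(w_1-\kappa_1b,\ w_2-\kappa_2b,\ w_3-\kappa_3b),\qquad b\in T,\quad\kappa_i\in\{0,\pm1\},\quad\kappa_1+\kappa_2+\kappa_3=0.$$
There are $O(|E|)$ of them.

*Two estimates.* Let $K\subseteq E$ span $E$ and contain $\bigcup\mathcal Z$. For a vertex set $C$, let $\ell(C)$ be the sum of the gauge values of the halves of edges of $K$ at vertices of $C$. Deleting an edge $e$ from a component of the forest $G'-K$ leaves two trees $C_1,C_2$, and
$$\|e\|\le\ell(C_i)\qquad(i=1,2).\tag{8}$$
To see this, use induction on $|C_i|$ and the triple at the end of $e$ in $C_i$. Each other half-edge there either belongs to an edge of $K$ or leads into a smaller subtree.

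Next, for every component $C$ of $G'-K$,
$$\text{the edges of }\textstyle\bigcup\mathcal Z\text{ contribute at most }2\|\mathcal Z\|\text{ to }\ell(C).\tag{9}$$
Indeed, a singleton cell has two half-edges. A triangle contained in $K$ is the star of an isolated vertex of $G'-K$, so $C$ contains at most one half of each of its edges.

*Proof of (7).* Take $K=T\cup\bigcup\mathcal Z$. The assertion is clear for $e\in K$. Otherwise, the component containing $e$ has at most three halves of edges of $T$, by the argument just given. One of $C_1,C_2$ has at most one of them. Apply (8) to that side and use (9).

*Proof of (6) when $T\subseteq\langle\mathcal Z\rangle$.* Take $K=\bigcup\mathcal Z$, and let $a\in T$. If $a\in K$, then $\|a\|\le\|\mathcal Z\|$. If not, adding the two inequalities (8) and using (9) gives the same bound.

Suppose $T$ is the star of a vertex $v$, and let $C$ be the component of $v$. An edge of $T\cap K$ contributes its half at $v$ to $\ell(C)$. Every other edge of $T$ is bounded, through (8), by its own branch of $C-v$. These contributions are disjoint, so
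$$\sum_{a\in T}\|a\|\le\ell(C)\le2\|\mathcal Z\|.$$

*Proof of (6) in the remaining case.* We may assume that $T$ is a triangle and $T\cap\langle\mathcal Z\rangle=\{a\}$. Choose $b\in T\setminus\{a\}$ and put $K=\{b\}\cup\bigcup\mathcal Z$, which spans $E$.

Let $\kappa$ be the linear functional with kernel $\langle\mathcal Z\rangle$ and $\kappa(b)=1$. Its circulation is supported on the forest $G'-K$ together with $b$. It is therefore a unit circulation on one cycle, and $\kappa$ takes values in $\{0,\pm1\}$ on all half-edge vectors.

Replace each half-edge vector $w$ by $w-\kappa(w)b$. The resulting vertex triples belong to $\mathcal T$, so (8) and (9) hold for the new vectors. The vectors of $a$ and of $\bigcup\mathcal Z$ are unchanged, while that of $b$ becomes zero. The preceding argument for a single element now gives $\|a\|\le\|\mathcal Z\|$. $\square$

**3.4. Combining the pieces.**

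*Proof of Proposition 10.* We use induction on $p$, starting from Lemmas 11 and 12. Let $(E_1,E_2)$ be the first split, with common set $S$, numbered so that $T\subseteq E_1$. Let $E_i$ have $p_i$ pieces. Take the union of the sets of triples for $(E_1,T)$ and $(E_2,S)$. Their sizes add to $O(s)$.

Partition $\mathcal Z$ into families $\mathcal Z_i$ of cells of $E_i$. By Lemma 8, $\mathcal Z_2$ and $S$ together span $E_2$. Put $S'=S\cap\langle\mathcal Z_2\rangle$. Induction gives $\|S'\|\le\|\mathcal Z_2\|$.

Obtain $\mathcal Z_1'$ by adding $S'$, if nonempty, to $\mathcal Z_1$. Then
$$\|\mathcal Z_1'\|\le\|\mathcal Z\|,\qquad\langle\mathcal Z_1'\rangle=\langle\mathcal Z\rangle\cap\langle E_1\rangle,$$
where the equality is Lemma 8. It follows that $\mathcal Z_1'$ and $T$ together span $E_1$, and that $T\cap\langle\mathcal Z_1'\rangle=T\cap\langle\mathcal Z\rangle$. Induction for $(E_1,T)$ proves (6) and gives
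$$\|e\|\le\max_{a\in T}\|a\|+2p_1\|\mathcal Z\|\qquad(e\in E_1).$$
This applies in particular to the elements of $S$. For $e\in E_2$, induction gives $\|e\|\le\max_{a\in S}\|a\|+2p_2\|\mathcal Z_2\|$. Together these bounds prove (7). $\square$

*Proof of Theorem 5.* Zero columns need no argument, so assume $r\ge1$ and $R_t\ne0$. Let $E$ consist of the nonzero columns up to sign, and split it by Lemma 9. Define $\mathcal T_0$ by Proposition 10 with $T=\emptyset$, and $\mathcal T_t$ with $T=\{R_t\}$. Given a basis $N$, take its columns as the singleton cells of $\mathcal Z$. Then (7) gives (2), since $p\le2r$, and (6) gives (3). $\square$

## 4. A formulation of linear size

In this section and the next, $R$ is totally unimodular. We assume $q\ge2$, since otherwise $Q=P$. After multiplying $R$ and $d$ by the inverse of a basis matrix and reordering columns, we may assume $R_j=\mathbf e_j$ for $j\le r$.

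For each basis $N$, there is a unique homomorphism $\phi_N:\mathbb Z^r\to\Gamma$ with $\phi_N(R_i)=\gamma_i$ for $i\in N$. The map $(w,a)\mapsto a-\phi_N(w)$ identifies $G_N$ with $\Gamma$. Thus the corner functions have the form
$$\pi(w,a)=f(a-\phi_N(w)),\qquad f\text{ subadditive on }\Gamma.\tag{10}$$
All of them descend to subadditive functions on
$$H=(\mathbb Z/q\mathbb Z)^r\times\Gamma.$$

**4.1. The system.** For a set $\mathcal T$ of triples, let $\Sigma(\mathcal T)$ consist of the following inequalities for a function on $H$:
$$\pi(-h_i)\le(q-1)\pi(h_i),\tag{11}$$
$$\pi(w+w',a+a')\le\pi(w,a)+\pi(w',a'),\tag{12}$$
$$\pi(0,a+\gamma_i+a')\le\pi(0,a)+\pi(h_i)+\pi(-R_i,a'),\tag{13}$$
$$\pi(d,a+a')\le\pi(0,a)+\pi(d,a').\tag{14}$$
Here $i\in[m]$ and $a,a'\in\Gamma$, and $w,w'$ are any two entries of a triple in $\mathcal T\cup-\mathcal T$. There are $O(q^2(m+|\mathcal T|))$ inequalities. Every subadditive function on $H$ satisfies them.

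Every system below also includes $\pi(0)=0$ and the nonnegativity of each value that occurs in it. This changes its size by a constant factor. Values that do not occur may be set to zero, so we regard solutions as nonnegative on all of $H$.

**Lemma 13.** *Let $y\in\mathbb Z^m_{\ge0}$ satisfy $\sum_iy_ih_i=h^*$ in $H$, and let $N$ be a basis with $y_i\ge\nu$ for $i\in N$. Write*
$$\widehat w=(w,\phi_N(w)),\qquad\|w\|=\max\{\pi(\widehat w),\pi(-\widehat w)\},\qquad\lambda=\sum_{i\in N}\pi(h_i).$$

*(a) There is an integer vector $u$ with $0\le u\le y$, $u_N=0$, and $\sum_iu_i\le q-1$, such that $h^*=\sum_iu_ih_i+\widehat{d-Ru}$.*

*(b) If $\pi$ satisfies (11) and (12), then $\|\cdot\|$ is a $\mathcal T$-gauge and $\sum_{i\in N}\|R_i\|\le(q-1)\lambda$.*

*(c) If $\pi$ satisfies $\Sigma(\mathcal T)$, then*
$$\sigma(\pi,y)\ge\nu\lambda-(q-1)\max_t\|R_t\|-\pi(\widehat d).\tag{15}$$

*Proof.* Put $\bar\gamma_i=\gamma_i-\phi_N(R_i)$. These elements vanish on $N$, and $\sum_iy_i\bar\gamma_i=g-\phi_N(d)$. Discarding the terms in $N$ and shortening gives a vector $u$ with the stated bounds and
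$$\sum_iu_i\bar\gamma_i=g-\phi_N(d).$$
This is equivalent to the identity in (a).

The map $w\mapsto\widehat w$ is a homomorphism, so (12) gives the triangle inequalities in (b). For $i\in N$ we have $\widehat R_i=h_i$, and (11) gives $\|R_i\|\le(q-1)\pi(h_i)$.

For (c), apply (13) successively to the terms of $\sum_iu_i\bar\gamma_i$, with $a'=-\phi_N(R_i)$. This yields
$$\pi(0,g-\phi_N(d))\le\sum_iu_i\big(\pi(h_i)+\|R_i\|\big).$$
By (14), $\pi(h^*)$ is at most this quantity plus $\pi(\widehat d)$. Since $\sum_i(y_i-u_i)\pi(h_i)\ge\nu\lambda$, inequality (15) follows. $\square$

**4.2. Exactness and size.**

**Proposition 14.** *There is a system of $O(q^2m)$ inequalities that is satisfied by every subadditive function on $H$ and proves every $y\in\mathbb Z^m_{\ge0}$ such that $\sum_iy_ih_i=h^*$ in $H$ and $y_i\ge8q^2r^2$ on some basis.*

*Proof.* Put $d^{(j)}=\sum_{l\le j}d_l\mathbf e_l$. Add to $\Sigma(\mathcal T_0)$ the inequalities
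$$\pi(d^{(j)},a+d_ja')\le\pi(d^{(j-1)},a)+(q-1)\pi(\mathbf e_j,a')\qquad(j\in[r],\ a,a'\in\Gamma).\tag{16}$$
Subadditive functions on $H$ satisfy them because $d_j$ may be reduced modulo $q$. The total size is $O(q^2m)$.

Let $\pi$ be any solution, and use the notation of Lemma 13. Chaining (16), with $a'=\phi_N(\mathbf e_j)$ at step $j$, gives
$$\pi(\widehat d)\le r(q-1)\max_t\|R_t\|.$$
By (2) and Lemma 13(b), $\max_t\|R_t\|\le4r(q-1)\lambda$. Hence (15) yields
$$\sigma(\pi,y)\ge\big(8q^2r^2-4r(r+1)(q-1)^2\big)\lambda\ge0.\qquad\square$$

*Proof of Theorem 3(i).* By Lemma 6 with $D=1$, every vertex of $Q$ has coordinates at least $9q^2m^2-q+1\ge8q^2r^2$ on some basis. Apply Lemma 7 with a single rectangle and the system of Proposition 14. $\square$

*Remark 15.* Write this system as $B\pi\ge0$. Then $Q$ is the set of $y\in P$ for which some $z\ge0$ satisfies $\sigma(\pi,y)=z^\top B\pi$ coefficient by coefficient. Recession directions are absorbed by the multipliers of $\pi(h_i)\ge0$. Thus the formulation is explicit once the triples are known.

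## 5. A margin independent of the dimension

The dimension enters the preceding margin twice: through the factor $4r$ in (2), and through the $r$ steps of (16). Inequality (3) removes the first loss. To remove the second, we select one coordinate whose contribution dominates that of $d$. The choice depends on both the corner function and the vertex, so we make it by a communication protocol.

**5.1. Selecting one coordinate.** Two players holding binary strings of length $l\ge2$ with different numbers of ones can find a differing position with $O(\log l)$ bits of deterministic communication. They first exchange their counts and choose a binary digit in which the counts differ. That digit is a symmetric Boolean function, so it has a circuit of fan-in two and depth $O(\log l)$ [20, Chapter 3]. As in [11], they descend from the output, always moving to a gate on which their values differ, until they reach an input.

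**Lemma 16.** *Let $r\ge1$, and fix $d\in\mathbb Z^r$. Alice holds a subadditive function $f$ on $\Gamma$ and a homomorphism $\psi:\mathbb Z^r\to\Gamma$. Bob holds a homomorphism $\phi:\mathbb Z^r\to\Gamma$. With $O(\log(qr))$ bits of deterministic communication, they can agree on $j\in[r]$ such that*
$$f(\phi(d)-\psi(d))\le(q-1)\,f(\phi(\mathbf e_j)-\psi(\mathbf e_j)).$$

*Proof.* Bob sends $\phi(d)$. Alice computes $x=\phi(d)-\psi(d)$ and announces whether $f(x)=0$. If so, they take $j=1$.

Otherwise, let $\Gamma_0$ be the subgroup generated by the elements $a$ with $f(a)<f(x)/(q-1)$. By shortening, each element of $\Gamma_0$ is a sum of at most $q-1$ such elements, and so has value less than $f(x)$. Thus $x\notin\Gamma_0$. Some homomorphism $\chi:\Gamma\to\mathbb Z/q\mathbb Z$ therefore vanishes on $\Gamma_0$ and not on $x$. There are $q$ homomorphisms from $\Gamma$ to $\mathbb Z/q\mathbb Z$, and Alice sends the index of one such $\chi$.

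The two lists
$$\big(d_j\chi(\psi(\mathbf e_j))\big)_{j\in[r]},\qquad\big(d_j\chi(\phi(\mathbf e_j))\big)_{j\in[r]}$$
have different sums modulo $q$. Represent each entry in $\{0,\dots,q-1\}$ and write it in unary in a block of $q$ bits. The resulting strings have different numbers of ones, so the players can find a block $j$ in which they differ.

For this $j$, the element $\phi(\mathbf e_j)-\psi(\mathbf e_j)$ lies outside $\ker\chi$, and hence outside $\Gamma_0$. Its value is therefore at least $f(x)/(q-1)$. $\square$

*Proof of Theorem 3(ii).* If $r=0$, the margin conditions are vacuous and part (i) applies. Suppose $r\ge1$.

Give Alice a corner function, written by (10) as $\pi(w,a)=f(a-\psi(w))$. Give Bob a vertex $y$ of $Q$. By Lemma 6, he can fix a basis $N$ with
$$y_i\ge2q^2-q+1\ge2(q-1)^2\qquad(i\in N).$$
They run the protocol of Lemma 16 with $\phi=\phi_N$, and Bob then announces $\phi_N(d)$ and $\phi_N(\mathbf e_j)$. The transcripts partition $\mathcal C\times\operatorname{vert}(Q)$ into $(qr)^{O(1)}$ rectangles.

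On each rectangle, the transcript determines the inequality
$$\pi(d,\phi_N(d))\le(q-1)\pi(\mathbf e_j,\phi_N(\mathbf e_j)),\tag{17}$$
and all of Alice's functions in that rectangle satisfy it. Add it to $\Sigma(\mathcal T_1\cup\dots\cup\mathcal T_m)$, obtaining a system of size $O(q^2m^2)$.

Consider any solution of this system and any vertex in the rectangle. By (3) and Lemma 13(b), $\max_t\|R_t\|\le(q-1)\lambda$. Since $\mathbf e_j$ is a column of $R$, inequality (17) gives $\pi(\widehat d)\le(q-1)^2\lambda$. Thus (15), with $\nu=2(q-1)^2$, shows that the system proves the vertex. Lemma 7 completes the proof. $\square$

**5.2. One parity constraint.**

*Proof of Theorem 3(iii).* Again we may assume $r\ge1$. Lemma 6 applies with $\mu=1$. The support of every point of $P$ contains the support of a vertex of $P$, which is a basis. Hence each vertex $y$ of $Q$ has a basis $N$ with $y_i\ge1$ for $i\in N$.

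Use the same players as above. Bob sends the vector $u$ of Lemma 13(a), which is zero or a unit vector. Put $d'=d-Ru$. The players announce $\psi(d')$ and $\phi_N(d')$. If these agree, they take $j=1$. Otherwise, they find $j$ with $\psi(\mathbf e_j)\ne\phi_N(\mathbf e_j)$ by bisection: at each step they exchange the parities of their sums over one half of the remaining coordinates, and keep a half on which the parities differ. Finally Bob announces $\phi_N(\mathbf e_j)$. There are $O(m\,4^{\lceil\log_2r\rceil})=O(m^3)$ transcripts.

For Alice's function, $\pi(\widehat{d'})$ is zero in the first case and equals $f(1)=\pi(\widehat{\mathbf e}_j)$ in the second. By subadditivity and Lemma 13(a), it satisfies
$$\pi(h^*)\le\sum_iu_i\pi(h_i)+\pi(\mathbf e_j,\phi_N(\mathbf e_j)).\tag{18}$$
This inequality is determined by the transcript. For the corresponding rectangle, take the system consisting of (11), the inequalities (12) for $\mathcal T_j$, and (18). Its size is $O(m)$.

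For any solution, (3) and Lemma 13(b) give $\pi(\widehat{\mathbf e}_j)\le\lambda$. Since $u\le y$, $u_N=0$, and $y_i\ge1$ on $N$, inequality (18) implies $\sigma(\pi,y)\ge0$. Lemma 7 gives the bound $O(m^4)$. $\square$

**Example 17.** Join $k$ sources of supply $k+1$ to $k+1$ sinks of demand $k$, with a red and a blue arc for every pair, and require the total red flow to be odd. A set containing $\alpha$ sources and $\beta$ sinks has balance $\beta k-\alpha(k+1)$. This vanishes only for the empty set and the whole vertex set, so the hull has polynomial extension complexity. With $k$ unit sources and $k$ unit sinks instead, the extension complexity is $2^{\Omega(k)}$ [10, Theorem 1.2].

## 6. Strictly modular integer hulls and side constraints

**6.1. Passing to slacks.** We use the slack-space reduction of [17] and [4, Section 7], omitting the step that constructs a graph.

*Proof of Theorem 1.* Order the rows so that the first $n$ form a nonsingular matrix $A_B$, and let $A'$ consist of the others. Every minor of $A'A_B^{-1}$ is, up to sign, a maximal minor of $A$ divided by $\Delta$. Hence
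$$R=[-A'A_B^{-1}\ \ I_{m-n}]$$
is totally unimodular, and its kernel is the column space of $A$.

Let $\Gamma=\mathbb Z^n/A_B\mathbb Z^n$, which has order $\Delta$. Let $\gamma_i$ be the class of $\mathbf e_i$ for $i\le n$, and zero otherwise. Let $g$ be the class of $b_B$, and put $d=Rb$.

The map $x\mapsto y=b-Ax$ is an affine bijection from $P(A,b)$ to the polyhedron $P$ in (1). The point $x$ is integral exactly when $y$ is integral and $b_B-y_B\in A_B\mathbb Z^n$. So the map carries $P_I(A,b)$ onto $Q$, and the two notions of margin agree. Since $P$ has integral vertices, nondegeneracy is the same as margin one. Now apply Theorem 3. $\square$

*Proof of Corollary 2.* At a vertex defined by a row basis $B$, the slack of row $j\notin B$ is
$$b_j-A_jA_B^{-1}b_B=z^\top b.$$
Here $z\in\{0,\pm1\}^m$ is the dependency on a circuit of the row matroid. Up to sign there are at most $2^m$ such vectors. Condition on all entries of $b$ but one in the support of $z$. For an integer $\mu\ge1$, this gives
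$$\Pr\big(|z^\top b|<\mu\big)\le\frac{2\mu-1}{2L+1}\le\frac\mu L.$$
Take $\mu=9\Delta^2m^2$, sum over the circuits, and apply Theorem 1(i). $\square$

**6.2. Additional equations.**

*Proof of Theorem 4.* Let $R\in\mathbb Z^{r\times m}$ be the totally unimodular part of $M$, and let $W$ consist of the other $k$ rows. Apply Lemma 6 to $M$, with the trivial group and $D=\Delta$. Every vertex of the hull has coordinates at least $8\Delta^{2k}m^2$ on a basis of $M$, and this basis contains a basis of $R$.

Partition the corner functions according to $\delta=|\det M_N|\le\Delta$. For $\delta=1$, the only function is zero, and the equation $\pi(0)=0$ on the trivial quotient proves every vertex. For $\delta\ge2$, the functions descend to $(\mathbb Z/\delta\mathbb Z)^{r+k}$. They are therefore subadditive on
$$(\mathbb Z/q\mathbb Z)^r\times\Gamma,\qquad\Gamma=(\mathbb Z/\delta\mathbb Z)^k,\quad q=\delta^k.$$

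Apply Proposition 14 with labels $W_i\bmod\delta$ and with the image of $d$ as target. It gives a system of size $O(\delta^{2k}m)$ that is satisfied by these functions and proves every vertex. Summing over $\delta$ in Lemma 7 gives $O(\Delta^{2k+1}m)$.

Each coordinate of $M_N^{-1}d$ is a nonzero linear form in $d$. The vectors violating the margin condition thus lie in finitely many slabs, and have density zero. $\square$

**6.3. Lower bounds.** Known examples show which features of Theorem 1 are necessary.

*Nondegeneracy.* Let $R$ and $\gamma$ describe the odd-red perfect matchings at the end of Example 17, so that $m=2k^2$. The integer vectors in $\ker R$ with label zero form a sublattice of index two in $\mathbb Z^m\cap\ker R$. A basis matrix $A$ of this sublattice is strictly $2$-modular. If $b$ is an odd-red perfect matching, then $x\mapsto b-Ax$ maps $P_I(A,b)$ onto the polytope of [10]. Its extension complexity is $2^{\Omega(\sqrt m)}$, so part (iii) fails without nondegeneracy.

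*Dependence on $m$.* Square systems have every margin. For $A=\operatorname{diag}(\Delta,1,\dots,1)$ and any $b$, the integer hull is a translated orthant, with extension complexity $m$.

*Dependence on $\Delta$.* Bhardwaj [4, Proposition 36] constructs square systems with $\Delta=4^k$, $m=2k^2$, and extension complexity $2^{\Omega(k)}$. Adding a vector of $A\mathbb Z^m$ to $b$ only translates the hull, so these right-hand sides have density at least $1/\Delta$. Neither Theorem 1(i) nor its density-one consequence can therefore hold with a bound $\Delta^{o(1)}m^{O(1)}$.

## 7. Concluding remarks

For a fixed group, flow hulls have small formulations at two opposite extremes. All cut balances vanish for the circulations of [4], and none is close to zero in Table 1's last two rows. The matching obstruction lies between these cases. Our theorems concern the second extreme and do not improve the bounds of [4] for degenerate cones.

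Three questions remain. First, does nondegeneracy alone give polynomial size for every fixed $\Delta\ge3$? With margin one, Lemma 6 no longer applies, so further inequalities may be needed. Second, how does extension complexity grow when a bounded number of additional inequalities may be tight at each vertex?

Finally, does every matrix with maximal minors bounded by $\Delta$ admit formulations of size polynomial in $m$ and $\Delta$ for almost all right-hand sides? Lemmas 6 and 7 do not use total unimodularity. A proof along the present lines would need an analogue of Theorem 5 beyond regular matroids.
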